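# CONSISTENT ESTIMATION OF THE NUMBER OF COMPONENTS IN MONOTONE LIKELIHOOD RATIO MIXTURES

Claude

*Autonomous unpublished manuscript*

The number of components of a finite mixture is estimated by maximum penalized likelihood, with no bound on this number and no compactness restriction on the real component parameter. We consider families with monotone likelihood ratio that are smooth and strongly identifiable at the true mixing distribution. The critical penalty per component is shown to be $\beta\log\log n$, where $\beta$ is determined by an explicit integral. For strong consistency, $\beta$ always lies between 1 and 2. Hence BIC is strongly consistent, as is the Hannan–Quinn criterion with any constant greater than 1, and this constant cannot be lowered over the class. The conditions hold in every one-parameter exponential family with infinite support, provided the true components are interior to the parameter space. Here $\beta=3/2$ for Poisson mixtures and $\beta=2$ for exponential mixtures.

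*Key words and phrases.* Mixture distribution, order estimation, minimal penalty, monotone likelihood ratio, law of the iterated logarithm.

## 1. Introduction.

Let $p(y,\theta)$, $\theta\in\Theta\subset\mathbb R$, be densities with respect to a measure $\mu$, and put $p_F=\int p(\cdot,\theta)\,dF(\theta)$. Independent observations $Y_1,Y_2,\dots$ are drawn from $p^*=p_{F^*}$, where

$$F^*=\sum_{j=1}^{m^*}\alpha_j\delta_{\theta_j},\qquad \alpha_j>0,\quad\theta_1<\dots<\theta_{m^*}.$$

The problem is to find $m^*$.

Leroux (1992) maximized a penalized log-likelihood over all finite mixing distributions on the whole parameter space, with the Poisson, exponential and normal families as examples. He proved that the selected number of components is eventually at least $m^*$, and asked whether a suitable penalty makes it consistent.

The principal answers restrict the estimator. Keribin (2000) assumes a compact parameter space and a known bound on $m^*$. For location mixtures, Gassiat and van Handel (2013) remove the bound and show that the minimal penalty for strong consistency has order $\log\log n$, without identifying the constant. They keep the parameter space bounded or, for BIC in the normal case, confine the means to a range $o(\sqrt{\log n})$. Coding arguments avoid both restrictions but require penalties heavier than BIC [Chambaz, Garivier and Gassiat (2009)]. Recent work treats enlarged versions of BIC [Nguyen and Nguyen (2025)], dependent data [Mendes (2026)] and separated normal components [Gassiat and Naulet (2026)].

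Compactness affects the answer. Without it, the likelihood gained from one superfluous component can diverge [Hartigan (1985)]. For tests of homogeneity, the rate of divergence is known in the normal family [Bickel and Chernoff (1993), Liu and Shao (2004)] and the gamma family [Liu, Pasarica and Shao (2003)]. The usual entropy methods do not apply directly, because the ratios $p(\cdot,\theta)/p^*$ need not be square integrable or have an integrable envelope.

We show that a monotone likelihood ratio can replace all moment and entropy assumptions on the distant components. Together with smoothness and strong identifiability at $F^*$, it yields the exact critical constant for the unrestricted estimator, and a bound on that constant which is the same for every family.

Section 2 defines the critical constants and lists their values in four families. Section 3 gives the conditions, matching upper and lower bounds for the gain from superfluous components, and the consistency theorem.

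## 2. Choosing the penalty.

Let $l_n(F)=\sum_{i\le n}\log p_F(Y_i)$, and let $\hat l_{mn}$ be its supremum over distributions on $\Theta$ with at most $m$ atoms. Adjoining endpoints of $\Theta$ by continuity, such as the Poisson rate 0, does not change this supremum. For nonrandom penalties $a_{mn}$, nondecreasing in $m$, let $\hat m_n$ be any maximizer of

$$\hat l_{mn}-a_{mn},\qquad m=1,2,\dots.$$

An additional component costs 2 under AIC and $\log n$ under BIC. It costs $2c\log\log n$ under the criterion $a_{mn}=c(2m-1)\log\log n$ of Hannan and Quinn (1979).

Write $P$ for the true distribution and for expectation under it, and put

$$k_\theta=p(\cdot,\theta)/p^*,\qquad \omega(v)=\frac{v^2}{1+v},\qquad \rho(v)=P\omega(v)\quad(v\ge0).$$

Up to constant factors, $\rho(wk_\theta)$ is the squared Hellinger distance between $p^*$ and $p^*+wp(\cdot,\theta)$. Define, for real $n\ge1$,

$$V_n(y)=\sup\{wk_\theta(y):\ w\ge0,\ \theta\in\Theta,\ \rho(wk_\theta)\le1/n\},\qquad \Lambda(n)=nP\min(1,V_n^2).\tag{1}$$

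Thus $V_n(y)$ is the largest relative increase of the density at $y$ that a barely detectable component can produce. The integral $\Lambda$ is related to the capacity function of Alexander (1987) and the envelope integral of Shtarkov (1987). The critical constants for weak and strong consistency are

$$\beta_w=\limsup_{n\to\infty}\frac{\log\Lambda(n)}{\log\log n},\qquad \beta_s=\limsup_{S\to\infty}\frac{\log\sum_{j\le S}\Lambda(2^j)}{\log S}.\tag{2}$$

Informally, there are $\Lambda(n)$ essentially different places for a spurious component. Each gains $x$ in log-likelihood with probability about $e^{-x}$, and each has a new chance whenever $n$ doubles. A similar count underlies the law of the iterated logarithm for the standardized empirical distribution function [Csáki (1977)].

The following values, derived in Section 3, hold for every finite $F^*$ with interior atoms.

| Family | Order of $\Lambda(n)$ | $\beta_w$ | $\beta_s$ |
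|---|---|---|---|
| Poisson | $(\log n/\log\log n)^{1/2}$ | 1/2 | 3/2 |
| Exponential | $\log n$ | 1 | 2 |
| Normal mean | $(\log n)^{1/2}$ | 1/2 | 3/2 |
| Geometric | at most $\log\log n$ | 0 | 1 |

## 3. Consistency results.

We use three conditions.

1. The sample space is an interval or a closed subset of $\mathbb R$, and $\Theta$ is an open interval. The density $p(y,\theta)$ is positive and continuous in $\theta$. For $\theta<\theta'$, the ratio $p(y,\theta')/p(y,\theta)$ is nondecreasing in $y$.
2. There is a compact interval $\Theta_0\subset\Theta$, with every $\theta_j$ in its interior, on which $p(y,\cdot)$ is $C^3$ and $|\partial^ik_\theta/\partial\theta^i|\le h$ for $0\le i\le3$, where $Ph^3<\infty$.
3. There are $c_0>0$ and disjoint compact intervals $U_j\subset\Theta_0$, with $\theta_j$ interior to $U_j$, such that $\int|p_F-p^*|\,d\mu\ge4c_0\Delta(F)$ for every finite mixing distribution $F$. Here
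$$\Delta(F)=F\Big(\Theta\setminus\bigcup_jU_j\Big)+\sum_j\Big\{|F(U_j)-\alpha_j|+\Big|\int_{U_j}(\theta-\theta_j)\,dF\Big|+\int_{U_j}(\theta-\theta_j)^2\,dF\Big\}.$$

Condition 3 is strong identifiability [Chen (1995)] in the form that Gassiat and van Handel (2014) establish for location families. Below, $c$ and $C$ denote positive constants that may change from line to line.

**LEMMA 1.** *Conditions 1–3 hold for every finite $F^*$ on $\Theta$ in each of the following cases:*

(i) *$p(y,\theta)=e^{\theta y-\kappa(\theta)}$, $\mu$ has infinite support, and $\Theta$ is the interior of the natural parameter space;*

(ii) *$p(y,\theta)=e^{-\phi(y-\theta)}$ and $\Theta=\mathbb R$, where $\phi$ is convex and $C^3$, with $\phi''$ and $\phi'''$ bounded.*

PROOF. Condition 1 is standard. In both cases $k_\theta$ is uniformly bounded for $\theta_1\le\theta\le\theta_{m^*}$, and $P$ has an exponential moment. So condition 2 holds with $\Theta_0=[\theta_1-\eta,\theta_{m^*}+\eta]$ and $h=C(1+|y|)^3e^{C\eta|y|}$, for small $\eta$.

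For condition 3, we find a linear space $\Psi$ of smooth functions $\psi(\theta)=\int\varphi\,p(\cdot,\theta)\,d\mu$, with $\varphi$ bounded, such that:

- values and first derivatives at the $\theta_j$ can be prescribed freely;
- some $\psi_0\in\Psi$ is positive except at the $\theta_j$, where $\psi_0=0<\psi_0''$;
- at each end of $\Theta$, either $\liminf\psi_0>0$ or all members of $\Psi$ tend to 0.

In case (i), take $2m^*+1$ disjoint compact intervals of positive $\mu$-measure, with further mass on both sides of their union. Let $\varphi$ range over combinations of their indicators. By Descartes' rule for Laplace transforms, a nonzero combination of $r$ indicators gives a function $\int\varphi e^{\theta y}d\mu$ with at most $r-1$ real zeros, counted with multiplicity. This gives the first two properties. At a finite end of $\Theta$ where $\kappa$ stays bounded, it also gives $\liminf\psi_0>0$. At any other end, all members tend to 0.

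In case (ii), let $\chi$ be a positive Schwartz function whose Fourier transform is supported in a compact interval on which that of $e^{-\phi}$ has no zero. Let $\Psi$ consist of the polynomial multiples of $\chi$. Fourier inversion supplies the bounded functions $\varphi$.

Now put $D(\theta)=\min\{1,\min_j(\theta-\theta_j)^2\}$, and choose $\psi_1\in\Psi$ with value 1 and slope 0 at every $\theta_j$. For small $\eta$ we have $\psi_0+\eta(1-\psi_1)\ge cD$. Integration against $F-F^*$ gives $\int D\,dF\le C\int|p_F-p^*|\,d\mu$. Each of $1_{U_j}$ and $(\theta-\theta_j)1_{U_j}$ differs by at most $CD$ from a member of $\Psi$, which bounds the remaining terms of $\Delta(F)$. □

Conditions 1–3 are assumed from now on. We may write $Y_i$ as the quantile transform of a uniform variable $X_i$, and regard functions of $y$ as functions of $x\in(0,1)$. Thus $P$ is taken to be uniform, except in the examples.

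Call $\theta$ a *right* point if it lies above $\Theta_0$, and a *left* point if it lies below. For a right point, $k_\theta$ is a nondecreasing probability density, so $k_\theta(x)\le1/(1-x)$. Let $v_\theta=v_{\theta,t}$ be the multiple of $k_\theta$ with $\rho(v_\theta)=t$, and put

$$q_\theta=\omega(v_\theta)/t,\qquad Q_\theta(x)=\int_0^xq_\theta,\qquad \bar q_t=\sup_{\theta\text{ right}}q_\theta.$$

Each $q_\theta$ is also a nondecreasing probability density, so $\bar q_t(x)\le1/(1-x)$. Every statement about right points has a mirror image for left points under $x\mapsto1-x$. We repeatedly use

$$a\,\omega(v)\le\omega(av)\le a^2\omega(v),\qquad a\ge1.\tag{3}$$

**LEMMA 2.** (i) *If $n'\le n$, then $n'/n\le\Lambda(n')/\Lambda(n)\le n/n'$.*

(ii) *$c\le\Lambda(n)\le4\log n+C$. Hence $0\le\beta_w\le1\le\beta_s\le2$.*

(iii) *Let $t\to0$ and $1-z=t(\log 1/t)^{O(1)}$. Put $\lambda^+=\int_0^z\bar q_t$, and let $\lambda^-$ be its mirror image. Up to additive terms $O(\log\log1/t)$,*
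$$\max(\lambda^+,\lambda^-)\le\Lambda(1/t)\le2(\lambda^++\lambda^-).$$

PROOF. By (3), $V_n\le V_{n'}\le(n/n')V_n$, which proves (i). The choice $\theta=\theta_1$, $w=(nPk_\theta^2)^{-1/2}$ in (1) gives the lower bound in (ii).

Let $t=1/n$. Jensen's inequality shows that $\rho(wk_\theta)\le t$ forces $w\le2\sqrt t$. So the points of $\Theta_0$ contribute at most $4Ph^2$ to $\Lambda(n)$. For right points,
$$n\min(1,v_\theta^2)\le\min(n,2\bar q_t)\le\min\{n,2/(1-x)\}.$$
Integration gives the upper bounds on $\Lambda$ in (ii) and (iii). Finally, $v_\theta(x)\le1$ when $1-x\ge2t$, so $\bar q_t\le n\min(1,V_n^2)$ there. On the rest of $(0,z]$, use $\bar q_t\le1/(1-x)$. □

For computation, let $E_n$ be the set of $y$ with $P(Y\le y)\ge2/n$ and $P(Y\ge y)\ge2/n$. Its complement has probability at most $4/n$. A monotone $v$ with $\rho(v)\le1/n$ is at most 1 on $E_n$, so $Pv^21_{E_n}\le2/n$. Since also $\rho(v)\le Pv^2$,

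$$P\min\Big\{n,\sup_\theta\frac{k_\theta^2}{Pk_\theta^2}\Big\}\le\Lambda(n)\le C+P\Big[1_{E_n}\min\Big\{n,\sup_\theta\frac{2k_\theta^2}{Pk_\theta^21_{E_n}}\Big\}\Big].\tag{4}$$

The next four families fall under Lemma 1(i) after reparametrization.

EXAMPLE 1 (Poisson). Here $E_n=\{0,\dots,T\}$ with $T\sim\log n/\log\log n$. Up to bounded factors, $k_\theta^2p^*$ is proportional to $a^y/y!$, where $a=\theta^2/\theta_{m^*}$. Taking $a=y$ in (4) gives $\Lambda(n)\ge c\sum_{1\le y\le T}y^{-1/2}$. For any $a$, the terms within $\sqrt y$ steps on one side of $y$ are at least a fixed multiple of the term at $y$. So the $y$th summand in the upper bound is at most $C\{(1+y)^{-1/2}+(1+T-y)^{-1}\}$. Hence $\Lambda(n)\asymp\sqrt T$.

EXAMPLE 2 (Exponential). For $p(y,\theta)=\theta e^{-\theta y}$ and large $\theta$, we have $Pk_\theta^2\le C\theta$. Taking $\theta=1/y$ for small $y$ gives $\Lambda(n)\ge c\int_{1/n}^{c}dy/y$. By Lemma 2, $\Lambda(n)\asymp\log n$.

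EXAMPLE 3 (Normal mean). With unit variance, $E_n$ is an interval of length $T\asymp\sqrt{\log n}$. The second derivative of $\log(k_\theta^2p^*)$ lies in $[-C,-1]$, and its mode can be placed anywhere by the choice of $\theta$. So the lower bound in (4) is at least $cT$. At distance $d$ from the ends of $E_n$, the Lebesgue integrand in the upper bound is at most $C/\min(1,d)$. The points with $d<1/T$ contribute $O(1)$. Hence $\Lambda(n)\asymp T$.

EXAMPLE 4 (Geometric). Here $E_n=\{0,\dots,T\}$ with $T=O(\log n)$, and $k_\theta^2p^*$ is proportional to a geometric sequence up to bounded factors. The $y$th summand is at most $C\{(1+y)^{-1}+(1+T-y)^{-1}\}$, so $\Lambda(n)=O(\log T)$.

### 3.1. The gain from one distant component.

Write $L=\log\log n$, let $P_n$ be the empirical distribution, and put $\nu_n=\sqrt n(P_n-P)$. For integrable $g>-1$, define

$$M_n(g)=\sum_{i\le n}\log\{1+g(X_i)\}-nPg.$$

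This functional is concave, additive over functions with disjoint supports, and subadditive over nonnegative functions. Since $e^{M_n(g)}$ is a supermartingale, Ville's inequality gives

$$\Pr\{\sup_nM_n(g)\ge a\}\le e^{-a}.\tag{5}$$

Fix $0<b<1/2$, and put $B_-=(0,b)$ and $B_+=(1-b,1)$. Let $R_n$ be the supremum, over $w\ge0$, of $M_n(wk_\theta1_{B_+})$ for right points and of $M_n(wk_\theta1_{B_-})$ for left points.

We work in blocks $N\le n<2N$, where $N$ is a large power of 2. Set
$$J=\lceil(\log\log N)^2\rceil,\qquad z=1-1/(N\log^2N),\qquad T=(1-b,z].$$

**LEMMA 3.** *There is a nonrandom set $\mathcal V_N^+$ of at most $L^{C}\Lambda(N)$ bounded functions, positive on $T$ and zero elsewhere, with the following property. If $v=wk_\theta$, $\theta$ is a right point and $0<\rho(v)\le J/N$, then some $g\in\mathcal V_N^+$ satisfies:*

(a) *$v\le g$ on $T$;*

(b) *$\{x\in T:v/g\ge a\}$ is an interval for every $a$;*

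(c) *$\rho(g)-\rho(v1_T)\le6/N$.*

PROOF. Fix a level $t=j/N$, $1\le j\le J$. For $\theta<\theta'$, condition 1 implies that $q_\theta-q_{\theta'}$ changes sign at most once, from positive to negative. So $D=Q_\theta-Q_{\theta'}$ is nonnegative and unimodal, with $D(0)=0$ and $|D'|\le\bar q_t$. Put $\Phi(\theta)=\int_0^zQ_\theta\bar q_t$. Then

$$\Phi(\theta)-\Phi(\theta')\ge\int_0^zD|D'|\ge\tfrac12\max_{[0,z]}D^2\ge\tfrac18\Big(\int_0^z|q_\theta-q_{\theta'}|\Big)^2.$$

Group the right points by the integer part of $8J^2\Phi$. The groups are intervals, and there are at most $1+8J^2\int_0^z\bar q_t$ of them. Within a group, $\int_0^z|q_\theta-q_{\theta'}|\le\delta=1/J$. For each level and each group, let $g=1_T\sup v_\theta$, with the supremum over the group. Lemma 2 bounds the number of these functions as required.

Take $\theta'\le\theta\le\theta''$ in one group, and let $a$ be the supremum of $v_\theta/\max(v_{\theta'},v_{\theta''})$ on $(0,z]$. The ratio $v_\theta/v_{\theta'}$ is nondecreasing and $v_\theta/v_{\theta''}$ is nonincreasing. Therefore
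$$v_\theta\ge a\min(v_{\theta'},v_{\theta''})\ \text{ on }(0,z],\qquad v_\theta\ge av_{\theta'}\ \text{ on }(z,1).$$
If $a>1$, then (3) gives $1=\int q_\theta\ge a(1-\delta)$. Consequently, on $(0,z]$,
$$\sup_{\theta'\le\theta\le\theta''}q_\theta\le(1-\delta)^{-2}\max(q_{\theta'},q_{\theta''}).$$
Let $[\theta',\theta'']$ increase to the whole group. By monotone convergence, $\rho(g)-\rho(v_\theta1_T)\le5\delta t\le5/N$ for each $\theta$ in the group.

Given $v$, use the level $j=\lceil N\rho(v)\rceil$. Then $v\le v_\theta$ and $\rho(v_\theta)-\rho(v)\le1/N$, which gives (a) and (c). On $T$, the function $g/v$ is the maximum of a nondecreasing and a nonincreasing function, which gives (b). □

Let $\mathcal V_N$ consist of $\mathcal V_N^+$, its mirror image for left points, and the zero function. By Lemma 2, $|\mathcal V_N|\le L^C\log N$.

**LEMMA 4.** *With probability 1, $R_n\le\max_{g\in\mathcal V_N}M_n(g)+o(L)$.*

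PROOF. For $0\le f\le1$, let
$$W(f)=\max_{n\le2N}\sup_I|n(P_n-P)(f1_{I^c})|,$$
where $I$ ranges over intervals. This is at most three times the corresponding supremum over initial intervals. Apply Doob's inequality in $n$, then symmetrization, then Lévy's inequality conditionally on the sample. The result is

$$Ee^{aW(f)}\le16\{P\cosh(6af)\}^{2N}\le16\exp\{2NPf^2\cosh6a\},\qquad a>0.\tag{6}$$

For $g\in\mathcal V_N^+$, put $\gamma=g/(1+g)$. For $i\ge1$, let $D_i$ be the union of the longest initial and the longest final interval on each of which $\int\gamma^2\le6\cdot2^i/N$. Define
$$W_g=\sum_{i\ge1}2^{-i/2}W(2^{-i/2}\gamma1_{D_i}).$$
Each function $f$ in this sum has $NPf^2\le12$. By (6) and Jensen's inequality, $Ee^{aW_g}$ is bounded by a function of $a$ alone. A union bound and the Borel–Cantelli lemma give $\max_gW_g=o(L)$ almost surely.

Let $v$ and $g$ be as in Lemma 3. Put $d=1-v/g$ on $T$, and $d=1$ elsewhere. Since $\gamma(g-v)\le\omega(g)-\omega(v)$ on $T$, we have $P\gamma^2d\le P\gamma gd\le6/N$. For $2^{-i}\le a<2^{1-i}$, the set $\{d>a\}$ is therefore contained in $D_i$, being the complement of an interval. Using $d=\int_0^11\{d>a\}\,da$ and the concavity of the logarithm,

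$$M_n(v1_T)-M_n(g)\le n(P-P_n)(\gamma d)+nP\gamma gd\le W_g+12.\tag{7}$$

Almost surely, for large $N$, none of the first $2N$ observations exceeds $z$. Then $M_n(v1_{B_+})=M_n(v1_T)-nPv1_{(z,1)}$, and (7) deals with all $v$ having $\rho(v)\le J/N$.

It remains to exclude larger $v$. Put $s=\sqrt{1+g}-1$. By (5), eventually $M_n(s)\le3L$ for every $g\in\mathcal V_N$. Hence
$$M_n(g)=2M_n(s)-nPs^2\le6L-n\rho(g)/4.$$
If $\rho(v)=J/N$, monotonicity gives $\rho(v1_{B_+})\ge bJ/N$. With (7), it follows that
$$M_n(v1_{B_+})\le7L-n\rho(v1_{B_+})/4\le7L-bJ/4<0.$$
By concavity, all larger multiples of $v$ also give negative values. Left points are treated in the same way. □

### 3.2. The gain from any number of components.

Put $A=[b,1-b]$ and $B=B_-\cup B_+$, and write $\|\cdot\|$ for the norm of $L^2(P)$. Let $\mathcal G$ consist of the signed mixtures, of total variation at most 1, of the following functions:

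- $k_\theta$ and its first two $\theta$-derivatives, for $\theta\in\Theta_0$;
- $k_\theta1_{B_+^c}$ for right points, and $k_\theta1_{B_-^c}$ for left points.

The first family is Lipschitz in $\theta$ with constant $h$. The second has uniformly bounded variation and is bounded by $1/b$. So $\mathcal G$, $\mathcal G1_A$ and $\mathcal G1_B$ are Donsker classes with envelope $H=\max(h,1/b)$, and their squares and negative parts obey the uniform strong law [van der Vaart and Wellner (1996), Sections 2.7 and 2.10].

For any Donsker class with square-integrable envelope, the compact law of the iterated logarithm [Dudley and Philipp (1983)] gives, almost surely,

$$\sup_g\{|\nu_ng|-\sqrt{2L}\,\|g\|\}\le o(\sqrt L).\tag{8}$$

Let
$$\mathcal E=\{g1_A/\|g1_A\|:\ g\in\mathcal G,\ \|g1_A\|\ge c_0\},\qquad Z_n=\sup_{e\in\mathcal E}\nu_ne.$$
This is a symmetric Donsker class, and $0\le Z_n\le2\sqrt L$ eventually. Separate almost sure bounds for $R_n$ and $Z_n$ would lose a term $L$, so we bound them jointly.

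**LEMMA 5.** *With probability 1, $\limsup(R_n+Z_n^2/2)/L\le\beta_s$. Also, $R_n+Z_n^2/2\le\log\Lambda(n)+o_P(L)$.*

PROOF. Given $0<\delta<1$, choose a finite $\delta$-net $\mathcal E'$ for $\mathcal E$, made of bounded functions of norm at most 1 that vanish off $A$. By (8), eventually $Z_n\le\max_{\mathcal E'}(\nu_ne)^++2\delta\sqrt L$.

For $e\in\mathcal E'$ and integers $0\le i\le J$, Taylor expansion gives, eventually,
$$M_n(ie/\sqrt N)\ge i\sqrt{n/N}\,\nu_ne-i^2n/(2N)-1.$$
The maximum of the right side over $i$ is at least $\{(\nu_ne)^+\}^2/2-2$. Since $A$ and $B$ are disjoint, Lemma 4 yields
$$R_n+Z_n^2/2\le\max_{i,e,g}M_n(ie/\sqrt N+g)+C\delta L,$$
where $g\in\mathcal V_N$ and $C$ is an absolute constant.

The maximum is over $L^{O(1)}\Lambda(N)$ nonrandom functions, so (5) gives the second assertion. For $\beta>\beta_s$, definition (2) implies that $\sum_j(\log j)^{O(1)}\Lambda(2^j)j^{-\beta}<\infty$. The first assertion follows from (5) and the Borel–Cantelli lemma. □

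Define
$$G_n=\hat l_{m^*+1,n}-\hat l_{m^*n},\qquad \bar G_n=\sup_{r\ge1}\frac{\hat l_{m^*+r,n}-l_n(F^*)}{r},$$
so that $0\le G_n\le\bar G_n$.

**THEOREM 1.** *Under conditions 1–3,*
$$\limsup_n\bar G_n/L\le\beta_s\quad\text{almost surely},\qquad \bar G_n\le\log\Lambda(n)+o_P(L).$$
*Moreover, $\limsup_n\{\hat l_{mn}-l_n(F^*)\}/n<0$ almost surely for every $m<m^*$.*

PROOF. Fix $0<\varepsilon<1/24$, and choose $b$ so that $\|\max(h,2)1_B\|\le\varepsilon c_0$. The bounds below hold almost surely for large $n$, simultaneously for all finite $F\ne F^*$.

Put $u=p_F/p^*-1$ and $\Delta=\Delta(F)$. Then
$$l_n(F)-l_n(F^*)=M_n(u)=M_n(u1_A)+M_n(u1_B).$$
Suppose that $F$ has $r'$ atoms outside $\Theta_0$. Let $v$ be the sum of their contributions $wk_\theta$, each restricted to $B_+$ or $B_-$ according as $\theta$ is a right or left point. Put $\tau=u-v$. Taylor's formula at the $\theta_j$ shows that $\tau/\Delta\in\mathcal G$.

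On $B$ we have $u^-\le|\tau|\le\Delta\max(h,2)$. Condition 3 gives $Pu^-\ge2c_0\Delta$. Hence the function $d=u1_A/\Delta=\tau1_A/\Delta$ satisfies

$$\|d\|\ge Pd^-\ge c_0.\tag{9}$$

*The tails.* For real $\tau$ and $v\ge0$ with $1+\tau+v>0$,

$$\log(1+\tau+v)\le(1+\varepsilon)\log\Big(1+\frac v{1+\varepsilon}\Big)+\tau+\frac{2\tau^2}\varepsilon.\tag{10}$$

To see this, put $\gamma=v/(1+v)$. The left side is at most $\log(1+v)+\tau-\tau\gamma$, and $|\tau|\gamma\le2\tau^2/\varepsilon+\varepsilon\gamma^2/8$. The derivative of $s\log(1+v/s)$ is at least $\gamma^2/8$ for $1\le s\le2$, which proves (10).

By (10), subadditivity, (8) and the strong law,

$$M_n(u1_B)\le(1+\varepsilon)r'R_n+2\varepsilon c_0\Delta\sqrt{nL}+3\varepsilon c_0^2n\Delta^2.\tag{11}$$

*The center.* From $\log(1+x)\le x-x^2/\{2(1+x^+)\}$,

$$M_n(u1_A)\le\Delta\sqrt n\,\nu_nd-\frac{n\Delta^2}2P_n\frac{d^2}{1+\Delta d^+}.\tag{12}$$

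The last average is at least $(P_nd^-)^2\ge c_0^2/2$. Adding (11) and (12) and using (8), we obtain

$$l_n(F)-l_n(F^*)\le(1+\varepsilon)r'R_n+CL-c_0^2n\Delta^2/10.\tag{13}$$

Lemma 5 gives $R_n\le3L$ eventually. If $F$ has fewer than $m^*$ atoms, some $U_j$ is empty and $\Delta\ge\min_j\alpha_j$. So (13) proves the last assertion.

*The exact constant.* Choose $0<\Delta_0<\min_j\alpha_j$ with $PH^2\min(1,\Delta_0H)<\varepsilon c_0^2/2$. Let $F$ have at most $m^*+r$ atoms. If $\Delta>\Delta_0$, then (13) is eventually at most $(1+\varepsilon)rR_n$, uniformly in $r$.

If $\Delta\le\Delta_0$, every $U_j$ contains an atom, so $r'\le r$. By (9) and the uniform strong law, the last average in (12) is at least $(1-\varepsilon)\|d\|^2$. With $s=\sqrt n\,\Delta\|d\|$, it follows that
$$M_n(u)\le(1+\varepsilon)rR_n+s(Z_n+2\varepsilon\sqrt L)-\tfrac12(1-7\varepsilon)s^2.$$
Maximize over $s$ and divide by $r$. This gives $\bar G_n\le R_n+Z_n^2/2+C\varepsilon L$, with an absolute constant $C$. Apply Lemma 5 and let $\varepsilon\to0$. □

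### 3.3. Attainment of the bound.

We first show that a large envelope integral produces many nearly disjoint components. Fix $t>0$ and $0<\varepsilon<1/4$. For a right point $\theta$, let $I_\theta=\{x:\varepsilon\le Q_\theta(x)\le1-\varepsilon\}$.

**LEMMA 6.** *For $0<z_0<z<1$, there are at least $(\varepsilon^2/3)\int_{z_0}^z\bar q_t-3$ right points whose intervals $I_\theta$ are disjoint and contained in $(z_0,z)$.*

PROOF. Suppose that $\theta'>\theta$ and $Q_\theta(x)\le1-\varepsilon$, and put $a=v_{\theta'}(x)/v_\theta(x)$. If $a>1$, then $q_{\theta'}\ge aq_\theta$ on $(x,1)$, so $a\le1/\varepsilon$. By (3), $q_{\theta'}(x)\le\varepsilon^{-2}q_\theta(x)$. The same bound holds when $\theta'<\theta$ and $Q_\theta(x)\ge\varepsilon$. Thus the measure $\lambda(dx)=\bar q_t\,dx$ satisfies $\lambda(I_\theta)\le\varepsilon^{-2}$.

By Scheffé's theorem, $k_\theta$ is continuous in $L^1$, and hence so is $q_\theta$. The medians of the $q_\theta$ are therefore continuous and nondecreasing in $\theta$, and they fill an interval. To the right of that interval, the preceding argument with $\varepsilon=1/2$ gives $\sup_{\theta'\le\theta}q_{\theta'}\le4q_\theta$ for every $\theta$. By monotone convergence, this region has $\lambda$-measure at most 4. The same holds on the left.

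Now choose medians in $(z_0,z)$ at successive $\lambda$-distances $3\varepsilon^{-2}$, keeping at least that distance from $z_0$ and $z$. □

**THEOREM 2.** *Under conditions 1–3, with probability 1,*
$$\limsup_n\frac{G_n}{\log\log n}=\limsup_n\frac{\bar G_n}{\log\log n}=\beta_s.$$
*Both $G_n$ and $\bar G_n$ equal $\log\Lambda(n)+o_P(\log\log n)$.*

PROOF. Only lower bounds for $G_n$ remain. Choose $F_n$ with at most $m^*$ atoms and $l_n(F_n)\ge\hat l_{m^*n}-1$, and put $\tau=p_{F_n}/p^*-1$. By (13), eventually $\Delta(F_n)\le C\sqrt{L/n}$. So $F_n$ has one atom in each $U_j$, and $|\tau|\le C\sqrt{L/n}\,h$.

For $v=wk_\theta$ and $\gamma=v/(1+v)$, we have
$$\log(1+\tau+v)\ge\log(1+\tau)+\log(1+v)-\tau^+\gamma.$$
Evaluating the likelihood at $(F_n+w\delta_\theta)/(1+w)$ therefore gives

$$G_n\ge M_n(v)-C\sqrt{nL}\,P_n(h\gamma)-1.\tag{14}$$

*Candidates.* Fix $0<\beta\le2$ and a small $\varepsilon$. We write $\eta$ for nonrandom quantities that tend to 0 with $\varepsilon$. Apply Lemma 6 and its mirror image with
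$$t=2\beta L/n,\qquad z_0=1-\sqrt\varepsilon,\qquad z=1-t\log^{10}n.$$
This produces a set $\mathcal S_n$ of functions $v=v_{\theta,t}$ with disjoint intervals $I=I_\theta$. By Lemma 2, and because $\int_I\bar q_t\ge1/2$,

$$c_\varepsilon\Lambda(n)/L-O(L)\le|\mathcal S_n|\le4\log n.\tag{15}$$

Each $v\in\mathcal S_n$ is at most $2\log^{-5}n$ on $I$. Also, $Pv^21_I=(1-2\varepsilon+o(1))t$ and $\rho(v1_{I^c})=2\varepsilon t$. Outside an event of probability $O(\log^{-4}n)$,

$$nP_n\gamma^2\le12L,\qquad M_n(v1_{I^c})\ge-12\sqrt\varepsilon L,\qquad nP_nv^21_I\le2\beta L.\tag{16}$$

The first bound follows from $E\exp(nP_n\gamma^2)\le e^{2nt}\le e^{8L}$, and the third from Chebyshev's inequality. For the second, note that both $\log^2(1+v)$ and $v-\log(1+v)$ are at most $\omega(v)$. Hence
$$E\exp\{-aM_n(v1_{I^c})\}\le\exp\{2\varepsilon nt(a+a^2/2)\},$$
and we take $a=\varepsilon^{-1/2}$.

For a right point, $Q_\theta(1-\sqrt\varepsilon)\le\varepsilon$. Monotonicity then gives $\gamma^2\le\sqrt\varepsilon\,t$ on $(0,1-2\sqrt\varepsilon]$. On the rest of $(0,1)$, use the Cauchy–Schwarz inequality, (16) and the strong law for $h^2$. Together these give $\sqrt{nL}\,P_n(h\gamma)\le\eta L$, and left points are symmetric. Since $\log(1+v)\ge v-v^2/2$, inequality (14) becomes

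$$G_n\ge\sqrt n\,\nu_n(v1_I)-(\beta+\eta)L.\tag{17}$$

*The best candidate.* By Komlós, Major and Tusnády (1975), the sample can be constructed with independent Brownian bridges $\mathbb B_i$ so that
$$\sup_x\Big|n(P_n-P)(0,x]-\sum_{i\le n}\mathbb B_i(x)\Big|=O(\log^2n)\quad\text{almost surely}.$$
The variation of $v1_I$ is $O(\log^{-5}n)$. So, uniformly over $\mathcal S_n$, the first term in (17) differs by $o(1)$ from $\sum_{i\le n}\int v1_I\,d\mathbb B_i$.

These centered normal variables have variance at least $(1-\eta)2\beta L$, because $P(I)\le\sqrt\varepsilon$. For a common $n$ they are negatively correlated. For sample sizes in ratio at least $\varepsilon^{-2}$, their correlation is at most $\varepsilon$. By Slepian's inequality, the largest of $K\to\infty$ such variables, after standardization, exceeds $(1-\varepsilon)\sqrt{2\log K}$ with probability tending to 1. If $\log K\ge\beta L$, then (17) gives $G_n\ge(\beta-\eta)L$ at the corresponding $n$.

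Consider a subsequence along which $\log\Lambda(n)/L$ converges. If the limit is positive, take $\beta$ below it and use (15). If the limit is 0, use $G_n\ge0$. This proves the assertion in probability.

Next suppose that $1<\beta<\beta_s$. Take $n=a^j$, $S<j\le2S$, where $a\ge\varepsilon^{-2}$ is a power of 2. For these sample sizes $L\sim\log S$. By (2), Lemma 2(i) and (15), the total number of candidates exceeds $S^{\beta'}$ for some $\beta'>\beta$ and infinitely many $S$. The exceptional events in (16) have total probability $O(S^{-2})$. Along these values of $S$, the probability that $G_n\ge(\beta-\eta)L$ for some $n>a^S$ therefore tends to 1. Hence $\limsup G_n/L\ge\beta_s$ almost surely whenever $\beta_s>1$.

*The case $\beta_s=1$.* Here a local argument suffices, as in Gassiat and van Handel (2013). Let $\mathcal T$ be the span of the $k_{\theta_j}$ and their first $\theta$-derivatives. It contains the constants. Fix $\theta_0\in\Theta_0$ different from the $\theta_j$, and let $f$ be the component of $k_{\theta_0}$ orthogonal to $\mathcal T$.

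Place mass $s$ at $\theta_0$, and change the true weights and locations linearly in $s$. Since $Pf=0$, this can be done so that the resulting distribution $F^{(s)}$ satisfies
$$p_{F^{(s)}}/p^*-1=sf+O(s^2)g_s,\qquad g_s\in\mathcal G.$$
As $\Delta(F^{(s)})\ge cs$, condition 3 forces $f\ne0$.

The finite-dimensional law of the iterated logarithm gives, almost surely, a subsequence along which $\nu_nf\sim\sqrt{2L}\,\|f\|$ and $\nu_ng=o(\sqrt L)$ for all $g\in\mathcal T$. Now $\tau$ is an element of $\mathcal T$ of size $O(\sqrt{L/n})$, plus $O(L/n)$ times a member of $\mathcal G$. So $M_n(\tau)\le\sqrt n\,\nu_n\tau=o(L)$ along this subsequence. With $s=\sqrt{2L/n}/\|f\|$, Taylor expansion gives $l_n(F^{(s)})-l_n(F^*)\sim L$. The expansion is valid because $\max_{i\le n}h(X_i)=o(n^{1/3})$. Thus $\limsup G_n/L\ge1$. □

### 3.4. Consistency of the selected number of components.

Put
$$\underline a=\liminf_n\inf_m\frac{a_{m+1,n}-a_{mn}}{\log\log n},\qquad \bar a=\limsup_n\frac{a_{m^*+1,n}-a_{m^*n}}{\log\log n}.$$

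**THEOREM 3.** *Assume conditions 1–3, and let $a_{mn}=o(n)$ for each $m$.*

(i) *If $\underline a>\beta_s$, then almost surely $\hat m_n=m^*$ for all large $n$. If $\bar a<\beta_s$, then almost surely $\hat m_n>m^*$ infinitely often.*

(ii) *If $\underline a>\beta_w$, then $\Pr(\hat m_n=m^*)\to1$. If $\bar a<\beta_w$, then $\liminf_n\Pr(\hat m_n=m^*)=0$.*

(iii) *BIC is strongly consistent. The Hannan–Quinn criterion is strongly consistent for $c>1$ and weakly consistent for $c>1/2$. For mixtures of exponential densities, at every finite $F^*$, strong consistency fails when $c<1$ and weak consistency fails when $c<1/2$.*

PROOF. The last assertion of Theorem 1 excludes $m<m^*$ for large $n$. Every $m>m^*$ is excluded as soon as $\bar G_n<\inf_m(a_{m+1,n}-a_{mn})$. Conversely, $m^*$ is not a maximizer when $G_n>a_{m^*+1,n}-a_{m^*n}$. So (i) and (ii) follow from Theorem 2. Part (iii) follows from Lemma 2(ii) and Example 2. □

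By Lemma 1, Theorem 3 answers Leroux's question for every one-parameter exponential family with infinite support, when the true components are interior. Theorem 2 also shows that AIC overestimates $m^*$ with probability tending to 1 in Examples 1–3.

Smoothness alone would not suffice. Let $p(\cdot,\theta)$ be the normal density with mean $\theta$ and standard deviation $e^{-\theta^4}$, and let $F^*=\delta_0$. Comparison with the full normal family gives $\hat l_{1n}-l_n(F^*)=O(\log\log n)$ almost surely. A second component of weight $1/n$ at the largest observation gains at least $(\max_iY_i)^4-\log n-1\sim4\log^2n$. So BIC eventually never selects one component, although the likelihood is smooth and bounded.

The results do not cover true components on the boundary of the parameter space, vector parameters, or penalties whose constant is exactly the critical one.
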